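# The optimal dimension-free convergence factor of splitting sweeps for the absolute value equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best convergence factor that a sweep of Gauss–Seidel type can guarantee for the absolute value equation $Ax-|x|=b$. The result covers every periodic order of the components and every matrix for which some diagonal scaling of $A^{-1}$ has spectral norm less than one. The factor is the infimum of the numbers $q$ for which the diagonal weights can be raised by $q^{-2}$, one at a time in the given order, without violating this norm condition. Every larger factor is attained globally by a stationary one-step iteration. Optimality is meant in a dimension-free sense: no deterministic method that follows the given order does better on all block equations with matrix $A\otimes I_d$ and nonexpansive nonlinearities, whatever linear algebra and memory it uses. For forward sweeps, the hard instances are themselves absolute value equations. For symmetric $A$ and symmetric sweeps, the factor is $(K-1)/(K+1)$, where $K$ is the basis constant of the coordinate vectors in an energy norm. Applications to Toeplitz, red-black and grid matrices are given.

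**Keywords:** Absolute value equation, Picard iteration, matrix splitting, linear complementarity problem, optimal convergence factor.

**2020 MSC:** 65H10, 65F10, 90C33, 68Q25.

## 1. Introduction

This paper concerns the absolute value equation (AVE)

$$Ax-|x|=b,\qquad A\in\mathbb R^{n\times n},\quad b\in\mathbb R^n. \tag{1.1}$$

It has a unique solution when $\|A^{-1}\|_2<1$ [16], and the Picard iteration $x^{k+1}=A^{-1}(|x^k|+b)$ of Rohn et al. [20] then converges with factor at most $\|A^{-1}\|_2$. Salkuyeh [21] replaced its linear solve by HSS steps. Lv and Ma [15] replaced it by Jacobi, SSOR, SAOR or conjugate gradient (CG) steps and compared the resulting methods. Other splittings update the absolute values during the sweep. Examples are the generalized Gauss–Seidel method [9] and, for the equivalent linear complementarity problem (LCP), projected SOR [5] and modulus-based methods [3].

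Each of these analyses bounds the rate of one particular splitting. They leave a common question open: given the matrix and the order of the components, what is the best factor that any splitting or acceleration can guarantee, and which method attains it?

Call a positive diagonal matrix $D$ an *admissible weight* if

$$\|D^{1/2}A^{-1}D^{-1/2}\|_2<1. \tag{1.2}$$

**Throughout the paper, $A$ is nonsingular and has an admissible weight.** Symmetry is assumed only where stated. For the forward order $1,\dots,n$, the answer to the question is

$$q_{\rm f}(A)=\inf\Big\{q\in(0,1):\ \begin{array}{l}\text{there are } \lambda_1,\dots,\lambda_n>0\text{ such that, for } j=0,\dots,n,\\ \operatorname{diag}(q^{-2}\lambda_1,\dots,q^{-2}\lambda_j,\lambda_{j+1},\dots,\lambda_n)\text{ is admissible}\end{array}\Big\}. \tag{1.3}$$

There is a similar formula for every periodic order. For fixed $q$, the condition is a system of linear matrix inequalities. We prove the following results.

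1. Every $q\in(q_{\rm f}(A),1)$ is attained, for all $b$ and all starting vectors, by a stationary iteration. Once the weights are known, its setup and its sweeps have the same order of cost as the Picard iteration, for dense and for banded matrices (Theorem 3.3 and Proposition 3.5).
2. No deterministic sweep method guarantees a smaller factor on all block versions of (1.1). The upper and lower bounds both have constant one (Theorem 4.3).
3. For symmetric $A$, the optimal factor of a symmetric sweep is exactly $(K-1)/(K+1)$, with $K$ the basis constant defined in (5.1). The factor of a forward sweep lies between this number and its square root (Theorem 5.1).

The lower bound is dimension-free. It concerns methods that follow a prescribed order and use the nonlinearity only through evaluations and resolvents. It also uses blocks whose size grows with the number of sweeps. It does not say that a single scalar equation (1.1) cannot be solved faster, for instance by Newton or pivoting steps.

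For linear systems, the classical results are Young's optimal SOR factor [26] and the $O(h^{-1/2})$ iteration bound for accelerated SSOR [2]. We recover Young's factor as the exact value of (1.3) for symmetric positive definite red-black LCPs. For a positive definite symmetric LCP with condition number $\kappa$, the modulus method has factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ [7]. Our forward factor is never larger, and it can stay away from one while $\kappa\to\infty$. Li, Sun and Toh [14] accelerate symmetric Gauss–Seidel sweeps when only one block is nonsmooth, and [27] gives a sharp estimate for successive subspace corrections. Optimal methods and lower bounds are known when the operators are accessed as a whole [6, 18, 19, 25]. Semidefinite programming has been used to analyze and design iterations [4, 8, 22]. We know of no earlier formula for the optimal sweep factor of an individual matrix.

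Several ideas are borrowed. Testing one cut of the index set at a time is modeled on Arveson's distance formula [1]. The exactness of diagonal weights for a sufficiently rich class of perturbations is familiar in robust control [17]. Our convergence proof updates an ellipsoid, in the spirit of [23]. The lower bound uses Lance's interpolation lemma [13] and the hidden rotations of Nemirovsky [18].

Section 2 defines sweep methods and chains of weights. Section 3 presents the new iteration, and Section 4 proves its optimality. Section 5 treats symmetric matrices. Section 6 contains examples, and Section 7 concludes.

## 2. Sweep methods and admissible weights

We write $e_i$ for the coordinate vectors, $a_i=A^Te_i$, and $\langle Y,Z\rangle=\operatorname{tr}(Y^TZ)$. The spectral radius is denoted by $\rho(\cdot)$. By (1.2), $\rho(A^{-1})<1$, so $A\pm I$ are nonsingular.

### 2.1. The sweep methods

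Let $d\ge1$. For $x\in\mathbb R^{n\times d}$, let $x_i=x^Te_i\in\mathbb R^d$, and put $\|x\|_P^2=\operatorname{tr}(x^TPx)$ for $P\succ0$. The *block equation* is

$$(Ax)_i-\phi_i(x_i)=b_i,\qquad i=1,\dots,n, \tag{2.1}$$

where each $\phi_i:\mathbb R^d\to\mathbb R^d$ is nonexpansive in the Euclidean norm. Equation (1.1) is the case $d=1$, $\phi_i=|\cdot|$. If $D$ is admissible, the Picard map of (2.1) is a contraction in $\|\cdot\|_D$. Hence (2.1) has a unique solution $x^*$.

A *fold* is a map $\phi(\xi)=Q^T|Q\xi+c|+g$ with $Q$ orthogonal and $c,g\in\mathbb R^d$. If every $\phi_i$ is a fold, the substitution $z_i=Q_ix_i+c_i$ turns (2.1) into an AVE of order $nd$. Its matrix is

$$\widehat A=(a_{ij}Q_iQ_j^T)_{i,j=1}^n, \tag{2.2}$$

which is orthogonally similar to $A\otimes I_d$.

An *order* is a sequence $\pi=(i_1,\dots,i_p)$ that contains every index in $\{1,\dots,n\}$. We extend it periodically. The *forward* order is $(1,\dots,n)$, and the *symmetric* order is $(1,\dots,n,n,\dots,1)$.

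A *query* to $\phi_i$ consists of a number $\theta\in(-1,1)$ and a vector $r\in\mathbb R^d$. Its answer is the pair $(\xi,\phi_i(\xi))$, where $\xi$ is the unique solution of

$$\xi-\theta\phi_i(\xi)=r. \tag{2.3}$$

For $\theta=0$ this is a plain evaluation. For the scalar absolute value, $\xi=r/(1-\theta\operatorname{sign}r)$.

**Definition 2.1.** A *$\pi$-method* is a deterministic algorithm that is given $A$, $b$ and $x^0$, and learns about $\phi_1,\dots,\phi_n$ only through queries. At its $t$th *visit* it makes queries to $\phi_{i_t}$, possibly several and adaptively. After $kp$ visits it outputs $x^k$. Its computations and its memory are unrestricted.

The Picard iteration is a forward method, with one outer step per period. This remains true when the linear solve is replaced by a prescribed number of Jacobi, SSOR, SAOR, HSS or CG steps. The generalized Gauss–Seidel method with $a_{ii}>1$ is also a forward method, with $\theta=1/a_{ii}$. Definition 2.1 further allows arbitrary extrapolation of these iterations.

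### 2.2. The admissible weights

For a real diagonal matrix $D$, put

$$H(D)=A^TDA-D=\sum_{i=1}^nD_{ii}E_i,\qquad E_i=a_ia_i^T-e_ie_i^T,$$

and let

$$M=(A-I)(A+I)^{-1}.$$

**Lemma 2.2.**

(i) *A real diagonal matrix $D$ is admissible if and only if $H(D)\succ0$. This holds if and only if $DM+M^TD\succ0$.*

(ii) *If $D$ and $D'$ are admissible, then so is $(DD')^{1/2}$.*

*Proof.* (i) For positive $D$, condition (1.2) says that $\|x\|_D<\|Ax\|_D$ for all $x\ne0$, which is $H(D)\succ0$. Positivity of $D$ follows from $H(D)\succ0$, because $\rho(A^{-1})<1$ gives

$$D=\sum_{j\ge1}(A^{-j})^TH(D)A^{-j}.$$

Finally, $2H(D)=(A+I)^T(DM+M^TD)(A+I)$.

(ii) This is a case of the convexity theorem in [24], and we include the short argument. Let $G=(DD')^{1/2}$, $C=G^{1/2}A^{-1}G^{-1/2}$ and $J=(DD'^{-1})^{1/4}$. Then $JCJ^{-1}$ and $J^{-1}CJ$ are the matrices in (1.2) for $D$ and $D'$. Thus

$$\|C\|_2^2=\rho\big(JC^TJ^{-1}\cdot JCJ^{-1}\big)\le\|J^{-1}CJ\|_2\,\|JCJ^{-1}\|_2<1.\qquad\square$$

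With $u=|x|+x$ and $v=|x|-x$, equation (1.1) becomes the LCP

$$u\ge0,\qquad v=Mu-2(A+I)^{-1}b\ge0,\qquad u^Tv=0.$$

Conversely, suppose that an LCP matrix $M$ satisfies $DM+M^TD\succ0$ for some positive diagonal $D$. After multiplying $M$ by a positive number, we may assume that $1$ is not an eigenvalue, and take $A=(I-M)^{-1}(I+M)$. All our results therefore apply to these LCPs. A projected SOR step is one query of the form (2.3).

**Definition 2.3.** Let $0<q<1$. A *$q$-chain* for $\pi$ is a sequence of admissible weights $D_0,\dots,D_p$ such that

$$D_t=D_{t-1}+\delta_te_{i_t}e_{i_t}^T,\quad \delta_t\ge0\quad(1\le t\le p),\qquad D_p=q^{-2}D_0.$$

If the $\delta_t$ may have either sign, we call it a *signed $q$-chain*. Let $q_\pi(A)$ be the infimum of the $q$ for which a $q$-chain exists. For the forward and symmetric orders we write $q_{\rm f}(A)$ and $q_{\rm s}(A)$.

For the forward order, a signed chain has $\delta_t=(q^{-2}-1)(D_0)_{tt}>0$. It is therefore a chain, and Definition 2.3 agrees with (1.3).

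**Lemma 2.4.** *A $q$-chain exists if and only if $q_\pi(A)<q<1$. Moreover, $q_\pi(A)\le\|D^{1/2}A^{-1}D^{-1/2}\|_2$ for every admissible $D$.*

*Proof.* Let $\eta=\|D^{1/2}A^{-1}D^{-1/2}\|_2$ and $\eta<q<1$. Starting from $D$, multiply each diagonal entry by $q^{-2}$ at its first visit. The norm in (1.2) never exceeds $\eta/q<1$, so this is a $q$-chain.

By Lemma 2.2(i), the admissible weights form an open convex cone. Given a $q$-chain, the weights $(1-s)D_0+sD_t$ with $0<s<1$ give chains for all larger values of $q$. Multiplying each entry by $1+\varepsilon$ from its last visit onward gives, for small $\varepsilon>0$, a chain for a smaller value. $\square$

Thus $q_\pi(A)$ can be found by bisection, with one semidefinite feasibility problem per step.

## 3. The weighted Picard splitting method

The idea is to measure the error in the norm of $H(D_t)$, which changes at every visit. One query will pay for the increase of one weight. After a period, the norm is the initial one multiplied by $q^{-1}$.

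**Algorithm 3.1** (Weighted Picard splitting algorithm). Choose a $q$-chain and put $H_t=H(D_t)$. For $t=1,\dots,p$, with $i=i_t$, compute

$$\alpha_t=\|a_i+e_i\|_{H_t^{-1}},\qquad \beta_t=\|a_i-e_i\|_{H_t^{-1}},$$

$$\theta_t=\frac{\alpha_t-\beta_t}{\alpha_t+\beta_t},\qquad w_t=\delta_tH_t^{-1}(a_i-\theta_te_i).$$

Choose any $x^0$. For $k=0,1,\dots$, set $x:=x^k$ and perform the following steps for $t=1,\dots,p$, with $i=i_t$:

1. Compute $y:=(Ax-b)_i$.
2. Solve $\xi-\theta_t\phi_i(\xi)=x_i-\theta_ty$.
3. Set $s:=\phi_i(\xi)-y$ and $x:=x+w_ts^T$.

Then put $x^{k+1}:=x$.

Since $A\pm I$ are nonsingular, $\alpha_t$ and $\beta_t$ are positive, and $|\theta_t|<1$. The algorithm is a $\pi$-method with one query per visit.

**Lemma 3.2.** *If the $t$th visit changes $x$ into $x^+$, then*

$$\|x^+-x^*\|_{H_t}\le\|x-x^*\|_{H_{t-1}}.$$

*Proof.* We omit the subscript $t$ from $\alpha,\beta,\theta,\delta,w$. Put $G=H_t^{-1}$, $h=a_i-\theta e_i$ and $z=x-x^*$. Step 2 gives $\xi=x_i+\theta s$. Therefore

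$$\xi-x_i^*=z^Te_i+\theta s,\qquad \phi_i(\xi)-\phi_i(x_i^*)=z^Ta_i+s.$$

Since $\phi_i$ is nonexpansive,

$$\operatorname{tr}(z^TE_iz)+2s^Tz^Th+(1-\theta^2)\|s\|^2\le0. \tag{3.1}$$

We have $H_t=H_{t-1}+\delta E_i$ and $H_tw=\delta h$. Using $\delta\ge0$ and (3.1), we obtain

$$\begin{aligned}\|z+ws^T\|_{H_t}^2&=\|z\|_{H_{t-1}}^2+\delta\operatorname{tr}(z^TE_iz)+2\delta s^Tz^Th+\delta^2(h^TGh)\|s\|^2\\&\le\|z\|_{H_{t-1}}^2-\delta\,(1-\theta^2-\delta h^TGh)\|s\|^2.\end{aligned} \tag{3.2}$$

It remains to show that $\delta h^TGh\le1-\theta^2$. Let $u=a_i+e_i$, $v=a_i-e_i$ and $\tau=\alpha\beta+u^TGv$. The Cauchy–Schwarz inequality gives $\tau\ge0$. Since $(\alpha+\beta)h=\beta u+\alpha v$,

$$h^TGh=\frac{2\alpha\beta\tau}{(\alpha+\beta)^2},\qquad 1-\theta^2=\frac{4\alpha\beta}{(\alpha+\beta)^2}.$$

So we need $\delta\tau\le2$.

Take $\zeta=G(\beta u+\alpha v)$. Then $u^T\zeta=\alpha\tau$, $v^T\zeta=\beta\tau$ and $\zeta^TH_t\zeta=2\alpha\beta\tau$. Also $\zeta^TE_i\zeta=(u^T\zeta)(v^T\zeta)$. Hence

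$$0\le\zeta^TH_{t-1}\zeta=\alpha\beta\tau\,(2-\delta\tau).$$

This proves $\delta\tau\le2$ when $\tau>0$, and the case $\tau=0$ is trivial. $\square$

**Theorem 3.3.** *Let $q_\pi(A)<q<1$, and run Algorithm 3.1 with a $q$-chain. For every $d$, all nonexpansive $\phi_i$, and all $b$ and $x^0$,*

$$\|x^k-x^*\|_{H_0}\le q^k\,\|x^0-x^*\|_{H_0},\qquad k=0,1,\dots$$

*In particular, this holds for the AVE (1.1).*

*Proof.* A $q$-chain exists by Lemma 2.4. Applying Lemma 3.2 for $t=1,\dots,p$ gives $\|x^{k+1}-x^*\|_{H_p}\le\|x^k-x^*\|_{H_0}$, and $H_p=q^{-2}H_0$. $\square$

**Remark 3.4.** Consider (1.1) with the forward order. Put $W=(w_1,\dots,w_n)$ and $\Theta=\operatorname{diag}(\theta_t)$. Let $L_1$ and $L_2$ be the strictly lower triangular parts of $W$ and $AW$. One sweep is

$$(I+L_2)s-|x^k+(\Theta+L_1)s|=b-Ax^k,\qquad x^{k+1}=x^k+Ws.$$

It consists of a triangular absolute value equation and a linear correction. The Picard iteration has the same form, with $L_1,L_2,\Theta$ replaced by zero and $W$ by $A^{-1}$.

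**Proposition 3.5.** *Consider (1.1) with the forward or symmetric order, and suppose that a chain is given. Algorithm 3.1 needs $O(n^3)$ operations for its setup and $O(n^2)$ per period. If $A$ has bandwidth $\ell\ge1$, these bounds can be replaced by $O(n\ell^2)$ and $O(n\ell)$.*

*Proof.* Consecutive matrices $H_t$ differ in rank at most two, so each inverse is obtained from the previous one in $O(n^2)$ operations. A visit costs $O(n)$.

In the banded case, divide the indices into consecutive groups of size $2\ell$. Every $H_t$ is then block tridiagonal. Store $f=H_tx$ in place of $x$. A visit to $i$ changes $f$ by

$$\delta_t\big(E_ix+s\,(a_i-\theta_te_i)\big).$$

If $i$ is in group $g$, the visit therefore changes $H_t$ and $f$ only in the window formed by groups $g-1,g,g+1$. It also needs only the entries of $x$ in this window.

These entries solve the system obtained from $H_tx=f$ by eliminating the earlier groups from above and the later groups from below. During a forward sweep, the data of the earlier groups are final and those of the later groups are still unchanged. The elimination from below is thus done once at the start of the sweep. The elimination from above advances by one group whenever the window moves.

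All matrix factors are independent of $x$ and $b$. They can be computed in advance in $O(\ell^3)$ operations per group, together with $\theta_t$ and the window part of $w_t$. A visit then costs $O(\ell)$ and a move of the window costs $O(\ell^2)$. Backward sweeps are treated in the same way. At the end of a period, one banded solve recovers $x$, and $f$ is multiplied by $q^2$. $\square$

## 4. The optimality of the weighted Picard splitting method

When no chain exists, a separation argument produces a decreasing sequence of matrices $Z_t$. We shall construct an equation for which $Z_t$ is the Gram matrix of the part of the solution still hidden after $t$ visits.

**Lemma 4.1.** *Let $0<q<1$, and suppose that no $q$-chain exists. Then there are symmetric matrices $Z_0\succeq Z_1\succeq\dots\succeq0$ with $Z_0\ne0$ such that*

$$Z_{t+p}=q^2Z_t\quad(t\ge0),\qquad \langle Z_t,E_{i_t}\rangle\le0\quad(t\ge1). \tag{4.1}$$

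*If no signed $q$-chain exists, they can be chosen with $\langle Z_t,E_{i_t}\rangle=0$ for all $t\ge1$.*

*Proof.* Let $\mathcal C=[0,\infty)^p$ in the first case and $\mathcal C=\mathbb R^p$ in the second. Extend $\delta\in\mathcal C$ to all integer indices by $\delta_{s+p}=q^{-2}\delta_s$, and put

$$D_t(\delta)=\sum_{s\le t}\delta_se_{i_s}e_{i_s}^T.$$

The series converges, and $D_{t+p}(\delta)=q^{-2}D_t(\delta)$. By the hypothesis and Lemma 2.2(i), the convex cone

$$\big\{\big(H(D_0(\delta)),\dots,H(D_{p-1}(\delta))\big):\delta\in\mathcal C\big\}$$

does not meet the open convex cone of $p$-tuples of positive definite matrices. Separating the two cones gives $Y_0,\dots,Y_{p-1}\succeq0$, not all zero, such that

$$\sum_{t=0}^{p-1}\sum_{s\le t}\delta_s\langle Y_t,E_{i_s}\rangle\le0\qquad(\delta\in\mathcal C).$$

Extend the $Y_t$ by $Y_{t+p}=q^2Y_t$, and put $Z_s=\sum_{t\ge s}Y_t$. Each summand above is unchanged by the shift $(s,t)\mapsto(s+p,t+p)$. We can therefore sum over the pairs with $1\le s\le p$ and $t\ge s$ instead. This gives

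$$\sum_{s=1}^p\delta_s\langle Z_s,E_{i_s}\rangle\le0\qquad(\delta\in\mathcal C).$$

Both assertions follow for $1\le s\le p$, and then for all $s\ge1$ by periodicity. $\square$

The next statement is a finite form of Lance's interpolation lemma [13].

**Lemma 4.2.** *Let $N_1,\dots,N_J$ be mutually orthogonal subspaces of $\mathbb R^d$. Suppose that $u_j,v_j\in N_j$ satisfy*

$$\sum_{j\ge l}\|v_j\|^2\le\sum_{j\ge l}\|u_j\|^2,\qquad l=1,\dots,J.$$

*Then there are numbers $\gamma_{lj}$, depending only on the norms of these vectors, such that $R=\sum_{l\le j}\gamma_{lj}v_lu_j^T$ satisfies $\|R\|_2\le1$ and $R\sum_ju_j=\sum_jv_j$.*

*Proof.* Choose $\mu_{lj}\ge0$, for $l\le j$, such that

$$\sum_{j\ge l}\mu_{lj}\|u_j\|^2=\|v_l\|^2,\qquad\sum_{l\le j}\mu_{lj}\le1.$$

This can be done successively for $l=J,\dots,1$. At stage $l$, the unused amount is $\sum_{j\ge l}\|u_j\|^2-\sum_{j>l}\|v_j\|^2$, which is at least $\|v_l\|^2$.

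Put $\gamma_{lj}=\mu_{lj}/\|v_l\|^2$, and omit the indices $l$ with $v_l=0$. Then $R\sum_ju_j=\sum_lv_l$. If $\xi_j$ is the component of $\xi$ in $N_j$, the Cauchy–Schwarz inequality gives

$$\|R\xi\|^2=\sum_l\frac{\big(\sum_j\mu_{lj}u_j^T\xi_j\big)^2}{\|v_l\|^2}\le\sum_l\sum_j\mu_{lj}\|\xi_j\|^2\le\|\xi\|^2.\qquad\square$$

**Theorem 4.3.** *Suppose that $q=q_\pi(A)>0$. Let $k,m\ge1$ and $d\ge(n+m)kp+2n$. For every $\pi$-method that makes at most $m$ queries per visit, there is a block equation (2.1) with $b=0$, nonexpansive $\phi_i$ and $x^*\ne0$, for which the method started at $x^0=0$ satisfies*

$$\|x^k-x^*\|_P\ge q^k\,\|x^0-x^*\|_P\qquad\text{for every }P\succ0. \tag{4.2}$$

*If no signed $q$-chain exists, all the $\phi_i$ can be taken to be folds. This is always the case for the forward order.*

*Proof.* By Lemma 2.4 there is no $q$-chain, so Lemma 4.1 applies. Put $T=kp$, and choose $n\times n$ matrices $F_t$ with

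$$F_tF_t^T=Z_t-Z_{t+1}\quad(0\le t<T),\qquad F_TF_T^T=Z_T.$$

*Step 1: a family of equations.* Let $U_0,\dots,U_T\in\mathbb R^{d\times n}$ have orthonormal columns and mutually orthogonal ranges. They will be chosen in Step 3. Put

$$x^*=\sum_{t=0}^TF_tU_t^T.$$

Fix $i$, and let $t_1<\dots<t_J$ be the times in $\{1,\dots,T\}$ at which $i$ is visited. Set $t_0=0$ and $t_{J+1}=T+1$. For $0\le j\le J$, let $N_j$ be the sum of the ranges of the $U_t$ with $t_j\le t<t_{j+1}$. Let $u_j$ and $v_j$ be the components of $x_i^*$ and $(Ax^*)_i$ in $N_j$. Their norms do not depend on the choice of the $U_t$. By (4.1),

$$\sum_{j\ge l}\big(\|v_j\|^2-\|u_j\|^2\big)=\langle Z_{t_l},E_i\rangle\le0,\qquad 1\le l\le J. \tag{4.3}$$

In the general case, take $R$ from Lemma 4.2 and define

$$\phi_i(\xi)=R\xi+v_0. \tag{4.4}$$

If no signed chain exists, we may assume equality in (4.3). Then $\|u_j\|=\|v_j\|$ for $1\le j\le J$, and we instead define

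$$\phi_i(\xi)=R\xi+v_0-u_0,\qquad R=I-2\sum_{j=1}^J\frac{(u_j-v_j)(u_j-v_j)^T}{\|u_j-v_j\|^2}, \tag{4.5}$$

where terms with $u_j=v_j$ are omitted. This $R$ is symmetric and orthogonal. It fixes $u_0$ and maps $u_j$ to $v_j$ for $j\ge1$.

In both cases $\phi_i$ is nonexpansive and $\phi_i(x_i^*)=(Ax^*)_i$. Hence $x^*$ is the solution of (2.1) with $b=0$.

*Step 2: what a visit reveals.* Let $t=t_h$ be a visit time of $i$. Let $\phi_i^{t}$ be the map obtained from (4.4) or (4.5) by deleting from the sum defining $R$ all terms with $j\ge h$. This map is nonexpansive and depends only on $U_0,\dots,U_{t-1}$.

Let $V_t$ be the orthogonal complement of the ranges of $U_t,\dots,U_T$. The deleted terms vanish on $V_t$. The remaining terms of the sum, and the constant term, take values in $V_t$. Therefore $\phi_i^t$ agrees with $\phi_i$ on $V_t$ and maps $V_t$ into itself.

If $r\in V_t$, the fixed point of the contraction $\xi\mapsto r+\theta\phi_i^t(\xi)$ lies in $V_t$. So the query $(\theta,r)$ has the same answer for $\phi_i^t$ and for $\phi_i$.

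*Step 3: the choice of the $U_t$.* We run the method. Just before visit $t$, we choose $U_{t-1}$ with range orthogonal to the ranges of the preceding matrices and to all query vectors $r$ used so far. We answer the queries of visit $t$ with $\phi_{i_t}^t$.

After the method has output $x^k$, we choose $U_T$ in the same way, with range also orthogonal to $x_1^k,\dots,x_n^k$. Each choice has to avoid at most $(n+m)T+n$ vectors, so the assumption on $d$ makes it possible.

Every query vector of visit $t$ now belongs to $V_t$. By Step 2, the answers given are the true answers for the completed equation. Since $(x^k-x^*)U_T=-F_T$,

$$\|x^k-x^*\|_P^2\ge\langle P,Z_T\rangle=q^{2k}\langle P,Z_0\rangle=q^{2k}\|x^*\|_P^2.$$

Also $x^*\ne0$, because $Z_0\ne0$. This proves (4.2).

*Step 4: folds.* In case (4.5), write $R=Q^TSQ$, where $Q$ is orthogonal and $S$ is diagonal with entries $\pm1$. Put $c=\lambda S(1,\dots,1)^T$ with $\lambda>0$. For $\|\xi\|\le\lambda$,

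$$Q^T|Q\xi+c|-Q^TSc+v_0-u_0=R\xi+v_0-u_0.$$

Choose $\lambda$ so large that this ball contains $x_i^*$ and all points $\xi$ returned by queries to $\phi_i$. Replacing $\phi_i$ by the fold on the left changes neither the answers nor the solution, since both are unique. For the forward order every signed chain is a chain, so this case always applies. $\square$

**Remark 4.4.** Theorems 3.3 and 4.3 show that $q_\pi(A)$ is the exact dimension-free factor of the order $\pi$. It cannot be lowered by more memory, varying parameters, Krylov acceleration, or any fixed number of additional queries per visit.

The diagonal blocks of the matrix (2.2) are multiples of the identity, so its point splittings coincide with its block splittings. Thus, for the forward order, (4.2) applies to the methods of [15] with prescribed inner iteration numbers, run on an ordinary AVE with matrix $\widehat A$ and started at $z_i^0=c_i$.

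## 5. The symmetric case

Let $n\ge2$, and let $A$ be symmetric with $\|A^{-1}\|_2<1$. The matrix $A$ may be indefinite, but $M$ is symmetric positive definite. Let $P_j$ be the projection onto the first $j$ coordinates. The *basis constant* of the coordinate vectors in the $M$-norm is

$$K=K(M)=\max_{1\le j<n}\ \max_{x\ne0}\frac{\|P_jx\|_M}{\|x\|_M}. \tag{5.1}$$

Let $c_j$ be the maximum of $u^TMv$ over vectors $u=P_ju$ and $v=(I-P_j)v$ of $M$-norm one. Minimizing $\|u+v\|_M$ over $v$ shows that

$$K=\max_j\,(1-c_j^2)^{-1/2}.$$

**Theorem 5.1.** *If $A$ is symmetric and $\|A^{-1}\|_2<1$, then*

$$q_{\rm s}(A)=\frac{K-1}{K+1},\qquad\frac{K-1}{K+1}\le q_{\rm f}(A)\le\sqrt{\frac{K-1}{K+1}}.$$

*For $q_{\rm s}(A)<q<1$, a $q$-chain for the symmetric order is obtained by starting from $I$ and multiplying the visited entry by $q^{-1}$ at every visit. If $K>1$, the lower bound (4.2) for the symmetric order holds with folds.*

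*Proof.* Put $\hat q=(K-1)/(K+1)$, and let $0<s<1$. For $D=sP_j+(I-P_j)$, $u=P_ju$ and $v=(I-P_j)v$,

$$(u+v)^TDM(u+v)=s\|u\|_M^2+(1+s)\,u^TMv+\|v\|_M^2.$$

By Lemma 2.2(i), $D$ is admissible if and only if $c_j<2\sqrt s/(1+s)$. The same criterion holds for $P_j+s(I-P_j)$. Furthermore,

$$c_j<\frac{2\sqrt s}{1+s}\ \text{ for all }j\quad\Longleftrightarrow\quad\frac{1-s}{1+s}<\frac1K\quad\Longleftrightarrow\quad s>\hat q. \tag{5.2}$$

Each weight in the stated symmetric chain is a multiple of $I$ or of one of these two matrices with $s=q$. Hence $q_{\rm s}\le\hat q$. For the forward order, the weights $q^{-2}P_j+(I-P_j)$ correspond to $s=q^2$, which gives $q_{\rm f}\le\sqrt{\hat q}$.

Conversely, take a signed $q$-chain for either order and fix $j$. We claim that it contains two weights $D$ and $DS^2$, where $S$ equals $q^{-1}P_j+(I-P_j)$ or $P_j+q^{-1}(I-P_j)$.

For the forward order these are $D_0$ and $D_j$. For the symmetric order they are $D_j$ and $D_{2n-j}$. Indeed, only indices greater than $j$ are visited between these two times. From time $2n-j$ to time $2n+j$, only indices at most $j$ are visited, and the periodic extension has $D_{2n+j}=q^{-2}D_j$. This proves the claim.

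Since $A$ is symmetric, transposing (1.2) shows that $D^{-1}$ is admissible. By Lemma 2.2(ii), so is $(D^{-1}DS^2)^{1/2}=S$. This holds for every $j$, and (5.2) gives $q>\hat q$. Both lower bounds follow. In particular, there is no signed $\hat q$-chain when $K>1$, so Theorem 4.3 yields folds. $\square$

**Remark 5.2.** Theorem 5.1 gives $q_{\rm f}^2\le q_{\rm s}$. For symmetric matrices, the optimal factor of a symmetric sweep is therefore never better than that of two forward sweeps.

Let $\kappa$ be the condition number of $M$. Wielandt's inequality [11] gives $c_j\le(\kappa-1)/(\kappa+1)$, and hence

$$q_{\rm f}(A)\le\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

The next two results show that $K$ can be far smaller than $\sqrt\kappa$.

Both results concern $A=I+T$, where $T$ is symmetric positive definite and $\|T\|_2\le\tau$. In this case $M=T(T+2I)^{-1}$, so

$$\frac{T}{\tau+2}\preceq M\preceq\frac T2. \tag{5.3}$$

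Thus $K(M)$ and $K(T)$ agree up to a factor that depends only on $\tau$.

Let $f\ge0$ be a bounded even function on the circle that is not almost everywhere zero. Let $T_n(f)$ be its Toeplitz matrix. The *$A_2$ condition* requires the product of the averages of $f$ and $1/f$ over an arc to be bounded uniformly over all arcs. By the theorem of Hunt, Muckenhoupt and Wheeden [12], it holds if and only if the projection onto the nonnegative frequencies is bounded on trigonometric polynomials in the norm of $L^2(f)$. See also Helson and Szegő [10].

**Corollary 5.3.** *Let $A_n=I+T_n(f)$, with $f$ as above. Then $\sup_nq_{\rm s}(A_n)<1$ if and only if $f$ satisfies the $A_2$ condition. The same is true of $q_{\rm f}$.*

*Proof.* We have

$$x^TT_n(f)x=\frac1{2\pi}\int_{-\pi}^{\pi}\Big|\sum_jx_je^{\mathrm ij\vartheta}\Big|^2f(\vartheta)\,d\vartheta.$$

Shifting all frequencies preserves this norm, and the operator norm of the real matrix $P_j$ is the same over real and complex vectors. Hence $\sup_nK(T_n(f))$ is finite exactly when the frequency projection is bounded. Now apply (5.3) and Theorem 5.1. $\square$

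The $A_2$ condition allows zeros, as in $f(\vartheta)=|\vartheta|^{1/2}$. For this symbol $\|A_n^{-1}\|_2\to1$ and $\kappa\to\infty$. Nevertheless, Algorithm 3.1 converges with a factor that is independent of $n$.

**Corollary 5.4.** *Let $A=I+L$, where $L$ is the standard Dirichlet Laplacian with diagonal entries $2\nu$ on the grid $\{1,\dots,N\}^\nu$, $N\ge4$. There are positive constants $c$ and $C$, depending only on $\nu$, with the following properties.*

(i) *For every numbering of the grid, $q_{\rm f}(A)$ and $q_{\rm s}(A)$ are at least $1-CN^{-1/2}$.*

(ii) *For the lexicographic numbering, both are at most $1-cN^{-1/2}$.*

*Proof.* By (5.3) and Theorem 5.1, it suffices to estimate $K(L)$. The quantity $\|u\|_L^2$ is the sum of the squared differences of $u$ along grid edges, with zero boundary values.

(i) Let

$$u(z)=\prod_{a=1}^\nu\min\Big\{1,\ \frac{4z_a}N,\ \frac{4(N+1-z_a)}N\Big\}.$$

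Then $\|u\|_L^2\le32\nu N^{\nu-2}$, and $u=1$ on a subcube with $s\ge N/2$ points per side. Choose $j$ so that the first $j$ grid points contain $\lfloor s^\nu/2\rfloor$ points of this subcube. At least $\frac29s^{2\nu}$ pairs of its points are then separated by the cut.

Join each such pair by the path that changes the coordinates in their natural order. An edge lies on at most $s^{\nu+1}$ of these paths, so at least $\frac29s^{\nu-1}$ edges of the subcube cross the cut. Each contributes $1$ to $\|P_ju\|_L^2$. Hence $K(L)^2$ is at least a constant multiple of $N$.

(ii) For any $u$, the quantity $\|P_ju\|_L^2$ is at most $\|u\|_L^2$ plus the sum of $u(z)^2$ over the earlier endpoints $z$ of the cut edges. In the lexicographic numbering, these endpoints lie in two grid hyperplanes, and each occurs at most $\nu$ times. The Cauchy–Schwarz inequality along grid lines bounds the sum of $u(z)^2$ over a hyperplane by $N\|u\|_L^2$. Thus $K(L)^2\le1+2\nu N$. $\square$

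For comparison, the Picard bound for this matrix is $\|A^{-1}\|_2=1-\Theta(N^{-2})$.

## 6. Examples

The following values and bounds are derived by hand. No machine computations are involved.

**Example 6.1** (Dependence on the order). Let $n\ge2$, $0<\eta<1$, and $(A^{-1}y)_i=\eta y_{i-1}$, with indices taken modulo $n$. A weight $\operatorname{diag}(\lambda_i)$ is admissible exactly when $\eta^2\lambda_i<\lambda_{i-1}$ for all $i$. The conditions in (1.3) reduce to

$$\eta^2\lambda_i<\lambda_{i-1}\quad(2\le i\le n),\qquad\eta^2q^{-2}\lambda_1<\lambda_n.$$

They are solvable exactly when $q>\eta^n$. For $A^T$, the factor $q^{-2}$ occurs in $n-1$ of the $n$ inequalities. Hence

$$q_{\rm f}(A)=\eta^n,\qquad q_{\rm f}(A^T)=\eta^{n/(n-1)}.$$

The two matrices have the same eigenvalues and singular values, so these data do not determine the optimal factor.

**Example 6.2** (A tridiagonal matrix). Let $A=\operatorname{tridiag}(-1,4,-1)$, as in [15, Example 5.3]. Here $\|A^{-1}\|_2\to1/2$ as $n\to\infty$.

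Cut $A$ after row $j$, with diagonal blocks $A_1$ and $A_2$. Let $\alpha_\pm$ be the last diagonal entry of $(A_1\pm I)^{-1}$, and let $\beta_\pm$ be the first diagonal entry of $(A_2\pm I)^{-1}$. The off-diagonal block of $M=I-2(A+I)^{-1}$ has rank one. Therefore

$$1-c_j^2=\frac{\det M}{\det M_{11}\det M_{22}}=\frac{(1-\alpha_-\beta_-)(1-\alpha_+\beta_+)}{(1-\alpha_-\beta_+)(1-\alpha_+\beta_-)}.$$

The second equality follows from the determinant formula for rank-one updates, using $M_{11}=I-2(A_1+I-\beta_+e_je_j^T)^{-1}$ and its analogue for $M_{22}$. Thus

$$c_j^2=\frac{(\alpha_--\alpha_+)(\beta_--\beta_+)}{(1-\alpha_-\beta_+)(1-\alpha_+\beta_-)}.$$

The numbers $\alpha_\pm$ and $\beta_\pm$ are iterates of $t\mapsto1/(4\pm1-t)$, started at zero. Hence $\alpha_+,\beta_+\in[0.2,0.209]$ and $\alpha_-,\beta_-\in[1/3,0.382]$. It follows that

$$c_j\le\frac{0.182}{1-0.382\cdot0.209}<0.198<\frac{2\sqrt{0.01}}{1.01}.$$

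By (5.2), $q_{\rm s}(A)<0.01$ for every $n$. With the chain of Theorem 5.1, each symmetric sweep costs $O(n)$ operations and reduces the error in the $(A^2-I)$-norm by a factor of at least $100$, for every $b$.

**Example 6.3** (Young's factor). Consider an LCP with the red-black matrix

$$M=\begin{pmatrix}I&-C\\-C^T&I\end{pmatrix},\qquad\mu=\|C\|_2<1.$$

At the cut between the two colors, $c_j=\mu$. Theorem 5.1 gives

$$q_{\rm f}\ge\frac{1-\sqrt{1-\mu^2}}{1+\sqrt{1-\mu^2}}.$$

For the reverse inequality, start with weight $1$ on the red indices and $q^{-1}$ on the black ones. At every stage of the forward sweep, the ratio of a red weight to a black weight is $q$ or $q^{-1}$. Hence

$$\tfrac12D^{-1/2}(DM+MD)D^{-1/2}=I-\frac{1+q}{2\sqrt q}\begin{pmatrix}0&C\\C^T&0\end{pmatrix},$$

which is positive definite when $\mu<2\sqrt q/(1+q)$. So the lower bound is an equality. Its value is Young's optimal SOR factor for the linear system [26].

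**Example 6.4** (A fractional difference matrix). Consider an LCP with $M=T_n(f)$, where $f(\vartheta)=|1-e^{\mathrm i\vartheta}|^\gamma$ and $0<\gamma<1$. We use the argument of Helson and Szegő [10].

Write $(1-e^{\mathrm i\vartheta})^\gamma=fe^{\mathrm i\psi}$, so that $|\psi|\le\sigma:=\pi\gamma/2$. Let the polynomials $u$ and $v$ have frequencies at most $j$ and greater than $j$, respectively. Then $\int\bar uv\,fe^{\mathrm i\psi}=0$, because the integrand has only positive frequencies. Since $|1-e^{\mathrm i\psi}\cos\sigma|\le\sin\sigma$,

$$\Big|\int\bar uv\,f\Big|=\Big|\int\bar uv\,f\,(1-e^{\mathrm i\psi}\cos\sigma)\Big|\le\sin\sigma\,\Big(\int|u|^2f\Big)^{1/2}\Big(\int|v|^2f\Big)^{1/2}.$$

Thus $K\le1/\cos\sigma$, and

$$q_{\rm s}\le\tan^2(\pi\gamma/4)\qquad\text{for every }n.$$

For $\gamma=1/2$ this bound is less than $0.172$, although the condition number of $M$ tends to infinity.

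## 7. Conclusion

For every matrix with an admissible weight and every periodic order, the optimal dimension-free factor of a deterministic sweep method equals $q_\pi(A)$. A stationary iteration with one query per visit comes arbitrarily close to this factor. For symmetric matrices, the number of sweeps is governed by the basis constant of the ordering, which can remain bounded while the condition number grows. The lower bound does not cover randomized methods or adaptively chosen orders, and it leaves open how much can be gained by exploiting the scalar case $d=1$.
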